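\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nx}{\mathrm{next}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Many Equations Does Age of Information Need\\ in Time-Varying Multi-Priority Queues?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karasakal, Li, and Uysal showed that the mean Age of Information (AoI) in a time-varying Markovian queue with $N$ non-preemptive priority classes and latest-only buffers obeys a linear ordinary differential equation (ODE) of dimension $(2N+2)(1+N2^N)$. We determine how far this dimension can be reduced. We consider \emph{closures}: continuous dynamical systems, possibly nonlinear, that are driven by the current arrival and service rates and must output the $N$ mean ages for every admissible rate profile. The least dimension of an exact closure is $N(N+2)2^N+N$, even if the $2N$ rates are confined to an arbitrarily small open set. An explicit linear ODE attains it. Approximation saves nothing to leading order: if each rate may be switched on and off separately, then a closure that is accurate at all times within \emph{any} constant factor needs dimension at least $N(N-11)2^N$. Under stability and continuity assumptions, both bounds hold even if accuracy is required only in the periodic steady state. For linear closures and an initially empty queue, on/off profiles of length $O(N\log N)$ already force exponential dimension for constant-factor accuracy.
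\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
When arrival and service rates change over time, freshness is described by a trajectory. The usual way to compute such a trajectory is to find a set of quantities that satisfy a closed ODE driven by the current rates. The same equations then serve every traffic pattern and every contact plan.

Karasakal, Li, and Uysal~\cite{klu} found such an ODE for a server shared by $N$ priority classes, each with a latest-only buffer. It has $200$ coordinates for three classes and more than $2\times10^5$ for ten. A large Markov chain does not by itself force a large ODE. For example, $N$ independent two-state links have $2^N$ joint states, yet $N$ equations give all their mean occupancies. When no exact reduction exists, one would still hope for a small nonlinear system that gets the order of magnitude right.

We show that, for this queue and general rate profiles, the dimension in~\cite{klu} can be cut by a factor that tends to two, and by no more. The limiting factor is the same for exact linear equations and for nonlinear equations that may be wrong by a factor of a million.

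\subsection{Related Work}
State-conditioned age moments come from the stochastic hybrid systems method of Yates and Kaul~\cite{yk}, who also discard age variables that are irrelevant in a given state. For preemptive priorities with identical constant rates, Maatouk, Assaad, and Ephremides~\cite{mae} obtain a small system by counting the higher-priority packets. Xu and Gautam~\cite{xg} derive the stationary peak age of the non-preemptive model by conditioning on the buffer contents, and note that this becomes cumbersome for many classes. The smallest exact ODE that we know for the time-varying model is that of~\cite{klu}, and we know of no earlier lower bound. Our reduced system is related to the representation of stationary AoI by absorption times~\cite{ag}, and in particular to the marking of packets as old or fresh in~\cite{parallel}.

Small nonlinear closures have long been used to approximate non-stationary queues~\cite{ro,mp}. Our lower bounds apply to models of this kind and use three known tools. The first is the accessibility and observability criterion for minimal nonlinear systems~\cite{krener,hk}; Lie algebras were applied to time-inhomogeneous Markov chains in~\cite{house}. The second is the use of the Borsuk--Ulam theorem against continuous encodings, as in DeVore, Howard, and Micchelli~\cite{dhm}. The third is Forster's sign-rank bound~\cite{forster}. The main new step is to show that a priority queue can be made to store about $N^22^N$ numbers in its age moments and to reveal any one of them on demand. This must be done by rate profiles that cannot observe the queue.

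\subsection{Contributions}
\begin{enumerate}
\item \textbf{Reduced ODE.} We give an exact linear system of dimension $D_N=N(N+2)2^N+N$ for the mean AoI and mean peak AoI (PAoI) of all classes.
\item \textbf{Exact minimality.} No exact closure, linear or not, has fewer than $D_N$ coordinates, provided that the admissible rate vectors do not lie in a hyperplane.
\item \textbf{Limits of approximation.} If each rate can be switched on and off separately, tracking the mean AoI or the mean PAoI at all times within any constant factor needs at least $(1-13/N)D_N$ coordinates. For stable closures with continuous outputs, the mean AoI bounds extend to the periodic steady state.
\item \textbf{Short hard profiles.} For linear closures and an initially empty queue, constant-factor accuracy on on/off profiles of length $O(N\log N)$ needs dimension $2^{\Omega(N)}$.
\end{enumerate}

\section{Model and Formulation}
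\subsection{System Model}
We use the queue of~\cite{klu}. Write $[N]=\{1,\dots,N\}$. Class $1$ has the highest priority, and service is never interrupted. Each class has one waiting place, where a new packet replaces an older one.

The state $q\in\mathcal Q$ is either $0$ (idle) or a pair $(j,B)$. Here $j=J(q)\in[N]$ is the class in service and $B\subseteq[N]$ is the set of occupied buffers. We put $J(0)=0$. Let $\nx(\emptyset)=0$, and let $\nx(B)=(\min B,B\setminus\{\min B\})$ for $B\ne\emptyset$.

There are $2N$ \emph{events}: arrivals $a_k$ and potential completions $d_k$. They occur as independent Poisson processes with rates $\lambda_k(t)$ and $\mu_k(t)$. They act on states from the right:
\[
0\,a_k=(k,\emptyset),\qquad (j,B)\,a_k=(j,B\cup\{k\}),\qquad (k,B)\,d_k=\nx(B),
\]
and $d_k$ fixes every state with $J\ne k$. Products of maps are read from left to right throughout.

Let $u=(\lambda_1,\dots,\lambda_N,\mu_1,\dots,\mu_N)$, and let $U\subseteq[0,\infty)^{2N}$ be the set of admissible rate vectors. An \emph{input} is a right-continuous, piecewise constant function $u(t)$ with values in $U$.

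\subsection{Age of Information}
Let $\Delta_i(t)$ be the age of the newest delivered class-$i$ packet. The mean AoI is $\bar\Delta_i(t)=\E\Delta_i(t)$. The mean PAoI is the mean age just before a class-$i$ completion at time $t$. It is defined when $\mu_i(t)\Pr\{J=i\}>0$, and then equals $\hat\Delta_i(t)=\E[\Delta_i(t)\mid J=i]$ by~\cite[Theorem~1]{klu}. Unless stated otherwise, the initial law of the queue is arbitrary but fixed, with finite mean ages.

\subsection{Closures}
A \emph{closure of dimension $n$} consists of:
\begin{itemize}
\item \textbf{State:} a set $X\subseteq\R^n$ and an initial point $x(0)\in X$.
\item \textbf{Dynamics:} for each $u\in U$, a continuous semiflow on $X$, which $x(t)$ follows while the input equals $u$. The main example is an ODE $\dot x=\Psi(x,u)$ that is locally Lipschitz in $x$ and whose solutions stay in $X$ for all time.
\item \textbf{Outputs:} arbitrary functions $H_i:X\times U\to\R$, $i\in[N]$.
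\end{itemize}
No regularity in $u$ is required. Explicit dependence on time can be included at the cost of one coordinate. The closure is \emph{linear} if it is an ODE with $\Psi$ and $H_i$ affine in $x$. For $K\ge1$, it is \emph{$K$-accurate} if
\begin{equation}\label{eq:acc}
K^{-1}\bar\Delta_i(t)\le H_i(x(t),u(t))\le K\bar\Delta_i(t)
\end{equation}
for every input, every class $i$, and every $t>0$. It is \emph{exact} if this holds with $K=1$. The ODE of~\cite{klu} is an exact linear closure.

\subsection{Auxiliary Age Variables}
Let $F_i$ be the age of the newest class-$i$ packet that has arrived. Let $G_i$ be the age of the newest one that has entered service. Then $F_i\le G_i\le\Delta_i$. Moreover, $G_i=F_i$ unless buffer $i$ is occupied, and $\Delta_i=G_i$ unless $J=i$.

A waiting class-$i$ packet is unaffected by the buffers of lower priority. We therefore define $\pi_i(0)=0$, $\pi_i(j,B)=(j,B\cap[i-1])$, and $\mathcal Q_i=\pi_i(\mathcal Q)$. Take a real vector space with basis $\bp_s,\bff_{i,s},\bg_{i,c}$, where $i\in[N]$, $s\in\mathcal Q$, and $c\in\mathcal Q_i$. Define
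\begin{equation}\label{eq:Xi}
\Xi=\bp_q+\sum_{i=1}^N\Bigl[F_i\,\bff_{i,q}+(G_i-F_i)\,\bg_{i,\pi_i(q)}+(\Delta_i-G_i)\,\bg_{i,0}\Bigr],\qquad \xi=\E\,\Xi .
\end{equation}
The coordinates of $\xi$ are written $p_s,f_{i,s},g_{i,c}$. In particular, $p_s=\Pr\{q=s\}$ and $f_{i,s}=\E[F_i1\{q=s\}]$.

Each event $e$ acts linearly on this space:
\begin{equation}\label{eq:act}
\begin{aligned}
&\bp_s\,e=\bp_{se};\\
&\bff_{i,s}\,e=\bff_{i,se}\quad(e\ne a_i), &&\bff_{i,s}\,a_i=\bg_{i,\pi_i(s)};\\
&\bg_{i,c}\,e=\bg_{i,\pi_i(ce)}\quad(c\ne0);\\
&\bg_{i,0}\,e=\bg_{i,0}\quad(e\ne d_i), &&\bg_{i,0}\,d_i=\mathbf 0 .
\end{aligned}
\end{equation}
The \emph{aging map} $A$ sends $\bp_s$ to $\sum_i\bff_{i,s}$ and sends the other basis vectors to zero. Thus age is created in the $\bff$ coordinates. It moves to the $\bg$ coordinates when a fresher packet arrives, and disappears when a fresher packet is delivered.

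\section{Main Results}
\subsection{A Reduced System of Governing Equations}
\begin{theorem}[Reduced ODE]\label{th:ode}
For all piecewise continuous rates,
\begin{equation}\label{eq:ode}
\dot\xi=\xi L(u(t)),\qquad L(u)=A+\sum_k\lambda_k(a_k-I)+\sum_k\mu_k(d_k-I),
\end{equation}
and
\begin{equation}\label{eq:out}
\bar\Delta_i=\sum_sf_{i,s}+\sum_cg_{i,c},\qquad
\hat\Delta_i=\frac{\sum_{J(s)=i}f_{i,s}+\sum_{J(c)=i}g_{i,c}+g_{i,0}}{\sum_{J(s)=i}p_s}.
\end{equation}
After $p_0$ is eliminated by normalization, this is an exact linear closure of dimension
\[
D_N=N(N+2)2^N+N .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{ap:ode}. \end{proof}

\subsection{Minimality Among Exact Closures}
\begin{theorem}[Minimal Dimension]\label{th:exact}
Suppose that $U$ is not contained in an affine hyperplane of $\R^{2N}$. Then every exact closure has dimension at least $D_N$. This holds even if exactness is required only for $t\le T_0$, where $T_0>0$ is arbitrary.
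\end{theorem}
\begin{proof} See Appendix~\ref{ap:exact}. \end{proof}

In particular, all $D_N$ equations are needed when each rate stays within one percent of a positive nominal value.

\subsection{The Limits of Approximation}
\begin{theorem}[Lower Bound for Every Approximation Factor]\label{th:approx}
Suppose that $U\supseteq\{0,1\}^{2N}$. For every $K\ge1$, every $K$-accurate closure has dimension at least
\[
N(N-11)2^N\ \ge\ (1-13/N)\,D_N .
\]
The same bound holds if \eqref{eq:acc} is required for $\hat\Delta_i$, wherever it is defined, in place of $\bar\Delta_i$.
\end{theorem}
\begin{proof} See Appendix~\ref{ap:approx}. \end{proof}

The bound does not depend on $K$. Below this dimension, every closure has unbounded multiplicative error.

The proof \emph{writes} almost all of the moments $f_{i,s}$ independently and then \emph{reads} one of them. Writing is the harder part. An arrival meant to refresh class $i$ in one state $s$ acts on all other states too. We overcome this with an input under which the final state determines, with high conditional probability, when each relevant class last had an arrival. These times are different for different pairs $(i,s)$, so pauses inserted at them control the moments separately.

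\subsection{Periodic Steady State}
A model intended for the periodic steady state need not be right during transients. This does not help if the model forgets its initial condition.

\begin{corollary}[Steady-State Accuracy]\label{co:pss}
Let $u^\circ\in U$ have positive entries, and start the queue in its stationary regime under $u^\circ$. Consider a closure with $X$ open or closed and with each $H_i$ continuous in $x$. Suppose that:
\begin{enumerate}
\item[(i)] under $u^\circ$, the point $x(0)$ is an equilibrium that attracts each compact subset of $X$ uniformly;
\item[(ii)] for every periodic input that equals $u^\circ$ during part of the period, and every $i$, all limit points of $H_i/\bar\Delta_i$ as $t\to\infty$ are finite and lie in $[K^{-1},K]$.
\end{enumerate}
Then the closure is $K$-accurate. Hence the bounds of Theorem~\ref{th:exact} (if $K=1$) and Theorem~\ref{th:approx} apply, under their assumptions on $U$.
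\end{corollary}
\begin{proof} See Appendix~\ref{ap:pss}. \end{proof}

\subsection{Short Inputs}
The inputs behind Theorem~\ref{th:approx} are very long and rely on rare events. Against linear closures, short and almost deterministic inputs give an exponential bound.

\begin{theorem}[Short Horizons]\label{th:short}
Let $N\ge6$ and $U\supseteq\{0,1\}^{2N}$, and let the queue start empty with zero ages. There is an absolute constant $C$ with the following property. A linear closure that satisfies \eqref{eq:acc} for class $N$, all inputs, and $0<t\le C(N+K^2)\log(NK)$ has dimension at least $2^{(N-5)/4}-1$.
\end{theorem}
\begin{proof} See Appendix~\ref{ap:short}. \end{proof}

\section{Discussion}
For the three classes simulated in~\cite{klu}, Theorem~\ref{th:ode} replaces $200$ equations by $123$. For $N=1$ and $\lambda=\mu=1$, the equilibrium of \eqref{eq:ode} gives $\bar\Delta=29/12$ and $\hat\Delta=11/4$, in agreement with the $M/M/1/2^*$ formulas of~\cite{cce}.

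The lower bounds have three limits of scope. First, they concern one system that sees only the current rates and must work for all inputs. They do not bound the running time of methods that access the whole rate profile. Second, the rates must be able to vary separately. Service rates that stay in fixed proportion, as in the simulations of~\cite{klu}, lie in a hyperplane and are not covered. Third, the bound stated in Theorem~\ref{th:approx} is informative only for $N\ge12$.

\section{Conclusion}
When the rates vary separately, the mean ages of the $N$-class latest-only priority queue need exactly $N(N+2)2^N+N$ state variables. This is asymptotically half of the number used in~\cite{klu}. Over on/off inputs, nonlinear dynamics and an arbitrary constant-factor error together save at most a further fraction $13/N$. A small closure with a uniform error guarantee must therefore restrict the rate profiles or the time horizon.

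\appendices
\section{Proof of Theorem~\ref{th:ode}}\label{ap:ode}
Between events, $F_i$, $G_i$, and $\Delta_i$ grow at unit rate, so $\dot\Xi=\Xi A$. We claim that event $e$ changes $\Xi$ to $\Xi e$. This is clear for $\bp_q$. Fix $i$ and consider the three class-$i$ terms of \eqref{eq:Xi}.
\begin{itemize}
\item Let $e=a_k$ with $k\ne i$. The coefficients do not change, and the labels move as in \eqref{eq:act}. If $q=0$, the second coefficient is zero.
\item Let $e=a_i$. If $q\neq0$, then $F_i$ drops to zero, so the first coefficient is added to the second. If $q=0$, then $F_i=G_i$ and both drop to zero, so it is added to the third.
\item Let $e=d_k$ with $k\ne J$. Nothing changes. If $k=i$, the third coefficient is already zero.
\item Let $e=d_J$. If $J=i$, then $\Delta_i$ drops to the old value of $G_i$, which deletes the third term. If some class in $[i-1]$ is waiting, the second term gets the label $\pi_i(qe)=\pi_i(q)e$. Otherwise $\pi_i(q)e=0$. In that case either buffer $i$ is empty and the second coefficient is zero, or its packet enters service. Then $G_i$ drops to $F_i$, and the second coefficient becomes the third.
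\end{itemize}
This proves the claim. Events occur at deterministic rates, independently of the past, so taking expectations gives \eqref{eq:ode}.

The three coefficients sum to $\Delta_i$. The map $\pi_i$ preserves $J$, and $\Delta_i-G_i$ vanishes unless $J=i$. This gives \eqref{eq:out}. The dimension is
\[
N2^N+\sum_{i=1}^N\bigl[(1+N2^N)+(1+N2^{i-1})\bigr]=D_N .
\]

\section{Proof of Theorem~\ref{th:exact}}\label{ap:exact}
We show that the mean ages reveal every coordinate of $\xi$, and that inputs move $\xi$ in every direction. By the assumption on $U$, the maps $L(u)$, $u\in U$, have the same linear span as $A$ and the $2N$ maps $e-I$.

\subsection{Observability}
\begin{lemma}\label{le:obs}
If two vectors $\xi,\xi'$ give the same mean ages under all sufficiently short inputs, then $\xi=\xi'$.
\end{lemma}
\begin{proof}
Let $\mathcal O$ be the smallest space of linear functionals that contains the $\bar\Delta_i$ of \eqref{eq:out} and is closed under composition with every $L(u)$. Differentiating the outputs with respect to the lengths of the input's pieces, at zero, shows that $\mathcal O$ vanishes on $\xi-\xi'$. The space $\mathcal O$ is also closed under composition with $A$ and with each event. We show that it contains all coordinates.

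We have $\bar\Delta_i(\xi)-\bar\Delta_i(\xi d_i)=g_{i,0}(\xi)$ and $g_{i,0}(\xi a_i)-g_{i,0}(\xi)=f_{i,0}(\xi)$. Next, $\nx$ is injective. Hence, for $s=\nx(B)$,
\[
f_{i,s}(\xi d_j)=f_{i,(j,B)}(\xi)+1\{J(s)\ne j\}\,f_{i,s}(\xi).
\]
Induction on $|B|$ gives every $f_{i,(j,B)}$. Likewise, for $B\subseteq[i-1]$, the functional $g_{i,s}(\xi d_j)$ is $g_{i,(j,B)}(\xi)$ plus a multiple of $g_{i,s}(\xi)$. This gives every $g_{i,c}$. Finally, $f_{i,s}(\xi A)=p_s(\xi)$.
\end{proof}

\subsection{Accessibility}
Put $\Sigma_0(\xi)=\sum_sp_s$ and $\Sigma_i(\xi)=\sum_sf_{i,s}$ for $i\in[N]$. Let $\mathfrak g$ be the Lie algebra generated by $A$ and the maps $e-I$.

\begin{lemma}\label{le:lie}
If $\Sigma_0(\xi)=1$, then $\{\xi Z:Z\in\mathfrak g\}=\ker\Sigma_0$. This space has dimension $D_N$.
\end{lemma}
\begin{proof}
All generators map into $\ker\Sigma_0$, so only the reverse inclusion needs proof. Let $W$ be the span of all the $\bff$ and $\bg$ vectors. The whole space is the direct sum of
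\[
V^0=\mathrm{span}\{\bp_0,\bff_{1,0},\dots,\bff_{N,0}\}\quad\text{and}\quad V^1=\textstyle\bigcap_{i=0}^N\ker\Sigma_i .
\]
By \eqref{eq:act}, both $W$ and $V^1$ are invariant under $\mathfrak g$. For $Z\in\mathfrak g$, let $Z^{01}$ be its block from $V^0$ to $V^1$, extended by zero on $V^1$.

\emph{Step 1: $Z^{01}\in\mathfrak g$.} Let $S=\sum_k(d_k-I)\in\mathfrak g$. It vanishes on $V^0$. The map $S+I$ performs one completion, whatever the class. A high power of it sends $\bp_s$ to $\bp_0$, $\bff_{i,s}$ to $\bff_{i,0}$, and $\bg_{i,c}$ to zero. So $S+I$ is nilpotent on $V^1$. It follows that $\mathrm{ad}\,S:Z\mapsto SZ-ZS$ is nilpotent on the two diagonal blocks and has the single eigenvalue $1$ on the off-diagonal block. Thus $Z^{01}$ is obtained by applying a polynomial in $\mathrm{ad}\,S$ to $Z$.

For a vector $v$, let $\tau_v$ be the map $\xi\mapsto\Sigma_0(\xi)v$. Then
\begin{equation}\label{eq:tr}
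\tau_v(e-I)-(e-I)\tau_v=\tau_{v(e-I)} .
\end{equation}

\emph{Step 2: the probabilities.} Work modulo $W$. The vectors $v$ for which $\tau_v$ is induced by an element of $\mathfrak g$ form a subspace. By \eqref{eq:tr}, it is invariant under all events. By Step 1 with $Z=a_k-I$, it contains $\bp_{(k,\emptyset)}-\bp_0$. Since $(\bp_s-\bp_0)a_k=\bp_{sa_k}-\bp_{(k,\emptyset)}$, it contains every $\bp_s-\bp_0$. It remains to show that $\xi\mathfrak g\supseteq W$.

\emph{Step 3: the ages.} Let $\mathfrak n$ be the ideal of those elements of $\mathfrak g$ that vanish on $W$ and take values in $W$. It contains $A$. Let $\mathcal T=\{w\in W:\tau_w\in\mathfrak n\}$. This subspace is invariant under all events by \eqref{eq:tr}, and it lies in $\xi\mathfrak g$. For $Z\in\mathfrak n$ we have $Z^{01}=\tau_w$, where $w$ is the $V^1$ component of $\bp_0Z$. By Step 1, this component lies in $\mathcal T$.

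Fix $i$, drop it from the subscripts, and write $\tilde\bff_s=\bff_s-\bff_0$. The element $Y=Aa_i-a_iA\in\mathfrak n$ satisfies
\begin{equation}\label{eq:Y}
\bp_sY=\bg_{\pi_i(s)}-\bff_{sa_i}.
\end{equation}
Hence $\bg_0-\tilde\bff_{(i,\emptyset)}\in\mathcal T$. Applying $a_i$ gives $2\bg_0-\bg_{(i,\emptyset)}$, and then applying $d_i$ gives $-\bg_0$. So $\bg_0$ and $\tilde\bff_{(i,\emptyset)}$ lie in $\mathcal T$. For $j\ne i$,
\[
\tilde\bff_{(i,\emptyset)}(a_j-a_j^2)\,d_j=(\bff_{(j,\{j\})}-\bff_{(j,\emptyset)})\,d_j=\tilde\bff_{(j,\emptyset)}\in\mathcal T .
\]
We also have
\begin{equation}\label{eq:gen}
\tilde\bff_sa_k=\tilde\bff_{sa_k}-\tilde\bff_{(k,\emptyset)}\quad(k\ne i),\qquad
\tilde\bff_sa_i=\bg_{\pi_i(s)}-\bg_0 .
\end{equation}
Therefore $\mathcal T$ contains every $\tilde\bff_{(j,B)}$ with $i\notin B$, and every $\bg_c$. For any $j$,
\[
\bp_0(Ya_j-a_jY)=\bff_{(j,\{i\})}-\bff_{(i,\emptyset)}a_j+\bg_0-\bg_{(j,\emptyset)} .
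\]
The $V^1$ component of this vector is $\tilde\bff_{(j,\{i\})}$ plus vectors already known to lie in $\mathcal T$. By \eqref{eq:gen}, $\mathcal T$ now contains every $\tilde\bff_s$. Finally, \eqref{eq:Y} shows that $\xi Y$ has only class-$i$ age coordinates and that $\Sigma_i(\xi Y)=-1$. This supplies the last class-$i$ direction.
\end{proof}

\subsection{Completion of the Proof}
We follow Krener's argument~\cite{krener}. Choose $k\ge0$ maximal such that, for some $u_1,\dots,u_k\in U$, the map
\[
\Phi(t_1,\dots,t_k)=\xi(0)\exp(t_1L(u_1))\cdots\exp(t_kL(u_k))
\]
has rank $k$ at a point with positive coordinates whose sum is less than $T_0/2$. On a small open neighborhood $\Omega$ of that point, $\Phi$ is an embedding. Every vector field $\xi\mapsto\xi L(u)$, $u\in U$, is tangent to $\Phi(\Omega)$, since otherwise appending a short piece with rates $u$ would give rank $k+1$. The brackets of these fields are then tangent too. Lemma~\ref{le:lie} gives $k=D_N$.

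Now map each point of $\Omega$ to the state of an exact closure at the end of the corresponding input. This map is continuous. If two points give the same closure state, then they give the same mean ages under all short continuations. By Lemma~\ref{le:obs}, they have the same image under $\Phi$ and so coincide. We have a continuous injection from an open subset of $\R^{D_N}$ into $\R^n$. Invariance of domain gives $n\ge D_N$.

\section{Proof of Theorem~\ref{th:approx}}\label{ap:approx}
All rates in this appendix are $0$ or $1$, and rates that are not mentioned are $0$. Call a state $(j,B)$ \emph{good} if $|B\cap[j-1]|\ge3$ and $j<\max B$. Call $(i,s)$ a \emph{good pair} if $s=(j,B)$ is good and $3\le i\le\max B$. Let $M$ be the number of good pairs. We prove that $n\ge M$.

To estimate $M$, choose $B\subseteq[N]$ uniformly and put $\max\emptyset=0$. Then $\E[N-\max B]\le1$. On average, at most $3$ values of $i$ are excluded, and at most $2$ values of $j$ have $j\ge\max B$. At most $6$ values of $j$, on average, have $|B\cap[j-1]|\le2$, because the mean waiting time for the third head of a fair coin is $6$. Hence $M\ge(N^2-11N)2^N$. Also
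\[
(1-13/N)D_N=(N^2-11N-26)2^N+N-13\le(N^2-11N)2^N .
\]

\subsection{Reading One Moment}
We use three kinds of \emph{operation}:
\begin{itemize}
\item $\alpha_k$: switch on $\lambda_k$;
\item $\sigma_k$: switch on $\mu_k$;
\item $\eta_k$: switch on every service rate except $\mu_k$.
\end{itemize}
As its duration tends to infinity, each operation acts on states by a deterministic map, which we denote by the same symbol. Thus $\alpha_k=a_k^2$ and $\sigma_k=d_k^2$, while $\eta_k$ serves packets until $J\in\{0,k\}$. In the same way, each operation has a limiting action on the $\bff$ and $\bg$ vectors through \eqref{eq:act}.

\begin{lemma}[Reading]\label{le:read}
Let $(i,s)$ be a good pair and let $\zeta>0$. There is an input of finite length $T$ such that, from any moment vector $\xi$, the final mean AoI of class $i$ differs from $f_{i,s}(\xi)$ by at most $\zeta\bar\Delta_i(\xi)+T$.
\end{lemma}
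\begin{proof}
We construct a word in the limiting maps that sends $\bff_{i,s}$ to a basis vector and sends every other $\bff_{i,s'}$ and every $\bg_{i,c}$ to zero. This suffices. For long enough operations, the initial class-$i$ coordinates then enter the final mean age with weights within $\zeta$ of $1$ or $0$, respectively. The age created during the input adds an amount between $0$ and $T$.

For $k\ge2$, let $\Sel_k=\alpha_1\eta_k\eta_1$. It sends $(k,B')$ to $(1,B'\setminus\{1\})$. It sends every state with $J\ne k$ to $0$: after $\alpha_1\eta_k$, such a state contains no class-$1$ packet, so $\eta_1$ empties it.

Write $s=(j,B)$ and $B=\{b_1<\dots<b_h\}$. Note that $b_1<j$. Begin with
\[
\eta_j\eta_1\quad\text{if }b_1=1,\qquad\qquad\eta_j\sigma_j\Sel_{b_1}\quad\text{if }b_1>1 .
\]
If a state has $J\ne j$, then after $\eta_j$ no class in $[j]$ is waiting. Using this, one sees that either word sends $(j,B')$ with $\min B'=b_1$ to $(1,B'\setminus\{b_1\})$, and sends all other states to $0$.

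Continue with $\sigma_1\Sel_{b_2}\cdots\sigma_1\Sel_{b_h}$. Each factor $\sigma_1\Sel_b$ removes the smallest waiting class if that class is $b$, and otherwise empties the queue. So $s$ has now become $(1,\emptyset)$. Every other state has become $0$, or $(1,E)$ with $E\ne\emptyset$ and $\min E>b_h\ge2$.

Next apply $\alpha_2\alpha_1\sigma_1\sigma_2$. It sends $(1,\emptyset)$ to $0$, sends $(1,E)$ to $\nx(E)$, and sends $0$ to $(1,\{2\})$. Then apply $\alpha_2\Sel_2$. At this point $s$ has become $(1,\{2\})$, and every other state has become $0$. Every trajectory, including that of $s$, has visited $0$.

So far only classes $1$ and $2$ have had arrivals, and $i\ge3$. Hence each $\bff_{i,s'}$ has followed the trajectory of $s'$. Each $\bg_{i,c}$ has followed the trajectory of $c$ until its first visit to $0$, so it is now $\bg_{i,0}$ or zero. Finish with $\alpha_i\eta_1$. This sends $\bff_{i,(1,\{2\})}$ to $\bg_{i,(1,\{2\})}$, and sends $\bff_{i,0}$ and $\bg_{i,0}$ to zero.
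\end{proof}

\subsection{Writing One State}
Order the good states by their \emph{rank} $(\max B,|B|)$, compared lexicographically. Fix a good state $s=(j,B)$ and put $m=\max B$. Let $0<\eps<1$, and set
\[
\ell=\log(1/\eps),\qquad \kappa=2N+5,\qquad \gamma=2\kappa+(\kappa-2)(|B|-1)-2(m-1)+1>0 .
\]
A \emph{class-$k$ slot of price $y$} switches on $\lambda_k$ for time $\eps^y$. A \emph{class-$k$ pump} runs $\sigma_k$ and then $\eta_k$, each for time $(\kappa+2)\ell$. Let $c_1,\dots,c_{m-1}$ be the list $m-1,m-2,\dots,1$ with $j$ moved to the end. The \emph{block of $s$} is the following input.
\begin{enumerate}
\item Switch on all service rates for time $\gamma\ell$.
\item Run a class-$m$ slot of price $\kappa$.
\item For $r=1,\dots,m-1$, run a class-$c_r$ slot of price $\kappa$ and then a class-$c_r$ pump.
\item For each $k\in B\setminus\{m\}$, run a class-$k$ slot of price $\kappa-2$.
\end{enumerate}
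A block is \emph{quiet} if it contains no arrival and no completion.

The idea is that a busy queue is unlikely to survive a class-$k$ pump unless it starts a class-$k$ service during the pump. The constants make a fresh arrival in every slot the likeliest way to end in $s$. For the other good states of equal or higher rank, the likeliest way is for nothing to happen.

\begin{lemma}[One Block]\label{le:block}
Run the block of $s$ from a fixed state distribution $p$, and let $q$ be the final state. The conditioning events below have positive probability, and as $\eps\to0$:
\begin{enumerate}
\item[(a)] $\Pr\{\text{every slot contains an arrival}\mid q=s\}\to1$.
\item[(b)] If $s'\ne s$ is good, has rank at least that of $s$, and has $p_{s'}>0$, then $\Pr\{\text{the block is quiet}\mid q=s'\}\to1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s'=(j',B')$ be good with rank at least that of $s$, where now $s'=s$ is allowed. Consider paths that end in $s'$. Steps 3 and 4 have no arrivals of class $\max B'\ge m$. A packet of that class therefore waits throughout these steps, and the queue never empties during them.

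\emph{Step A: probabilities and costs.} A \emph{history} specifies the initial state, the number of arrivals in each slot, and the number of completions in each service interval. If a class-$k$ packet enters service during the class-$k$ pump, call the first such packet \emph{sold}. Let $\nu\le m-1$ be the number of sold packets, which the history determines. Each arrival pays the price of its slot. Define
\[
\mathrm{cost}=(\text{total price of all arrivals})-(\kappa+2)\nu-\gamma\,1\{\text{idle after step 1}\}.
\]

A slot of price $y$ has $v$ arrivals with probability at most $\eps^{yv}/v!$. The queue stays busy through step 1 with probability at most $\Pr\{\mathrm{Poisson}(\gamma\ell)\le N\}=\eps^\gamma\ell^{O(1)}$. Suppose that the class-$k$ pump has no sale and the queue does not empty. Then either class $k$ is in service throughout the first half, or other classes are in service throughout the second half. During that half, completions occur at rate $1$ and at most $N$ of them occur. This has probability at most $\eps^{\kappa+2}\ell^{O(1)}$.

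Put $\Gamma=\gamma+(m-1)(\kappa+2)$. By the Markov property, a history ending in $s'$ has probability at most $\eps^{\Gamma+\mathrm{cost}}\ell^{O(1)}/\prod v!$, where the product is over the slots. The sum of $1/\prod v!$ over all histories is bounded independently of $\eps$. Hence
\begin{equation}\label{eq:small}
\Pr\{q=s',\ \mathrm{cost}\ge1\}=o(\eps^\Gamma).
\end{equation}
Costs are integers. We now find the histories of cost at most $0$.

\emph{Step B: the queue is busy after step 1.} If the block has no completion, then either it is quiet or its cost is at least $\kappa-2$. Suppose that it has a completion. Just after the last one, class $j'$ is in service and all buffers in $[j'-1]$ are empty. Since $s'$ is good, there are at least three later arrivals, and none of them is sold.

Packets that were waiting at the start of the block enter service in increasing order of class. The classes $c_1,\dots,c_{m-2}$ decrease. So at most two such packets are sold: one in the first $m-2$ pumps and one in the last. Every other sold packet paid $\kappa$. Thus
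\[
\mathrm{cost}\ge3(\kappa-2)-2\kappa-2(m-1)=\kappa-4-2m\ge1 .
\]

\emph{Step C: the queue is idle after step 1.} Then $\max B'=m$, so $|B'|\ge|B|$. Step 2 has at least two arrivals, one to occupy the server and one to fill buffer $m$. Every sold packet arrived in step 3. Each class in $B'\setminus\{m\}$ has an unsold arrival in step 3 or 4. Let $z$ be the number of unsold arrivals in step 3. Then
\begin{align*}
\mathrm{cost}&\ge2\kappa-2\nu+(\kappa-2)(|B'|-1)+2z-\gamma\\
&=-1+2(m-1-\nu)+(\kappa-2)(|B'|-|B|)+2z .
\end{align*}
A cost of at most $0$ forces $\nu=m-1$, $|B'|=|B|$, and $z=0$. So each slot of step 3 has exactly one arrival, which is sold. The class-$m$ packet in the buffer never leaves, so the last service to start is that of class $c_{m-1}=j$. The buffers in $B'\setminus\{m\}$ are filled in step 4, so $B'\subseteq B$. Hence $s'=s$, and every slot contains an arrival.

\emph{Step D: lower bounds.} From any busy state, the block is quiet with probability $(1-o(1))\eps^\Gamma$, because each class has its service switched on for a total time $\Gamma\ell$. For $s'\ne s$, Steps B and C show that every other history ending in $s'$ has cost at least $1$. Together with \eqref{eq:small}, this proves (b).

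For (a), consider the paths that are idle after step 1 and then have two arrivals in step 2, one arrival in each other slot, and one completion in each pump. With $c_0=m$, the $r$th pump takes $(c_{r-1},\{c_r,m\})$ to $(c_r,\{m\})$ with probability $1-o(1)$. These paths end in $s$. Their total probability has order
\[
\eps^{2\kappa+(m-1)\kappa+(\kappa-2)(|B|-1)}=\eps^{\Gamma-1}.
\]
Paths that end in $s$ and leave some slot empty are quiet or have cost at least $1$. Their total probability is $O(\eps^\Gamma)$, which proves (a).
\end{proof}

\subsection{Writing All States}
\begin{lemma}[Writing]\label{le:write}
For every $\delta>0$ there are a finite input and distinct time intervals $I_{i,s}$ in it, one for each good pair, with the following properties. The intervals are disjoint. The final state $q$ equals each good state $s$ with positive probability, and
\[
\Pr\{\text{the last class-$i$ arrival occurs in }I_{i,s}\mid q=s\}\ge1-\delta .
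\]
\end{lemma}
\begin{proof}
Concatenate the blocks of all good states in order of nonincreasing rank. Let $I_{i,s}$ be the last class-$i$ slot in the block of $s$. It exists because $i\le\max B$.

Choose the parameters $\eps$ one block at a time. Take each so small that, for the state distribution left by the earlier blocks, the conditional probabilities in Lemma~\ref{le:block} are at least $1-\delta/|\mathcal Q|$. Part (b) is used for all states whose blocks came earlier; by induction, these states have positive probability.

Conditioned on a block being quiet and ending in $s$, the past has the same law as when conditioned on the block starting in $s$. This is the Markov property. By induction, given $q=s$, with probability at least $1-\delta$ every slot in the block of $s$ contains an arrival and every later block is quiet.
\end{proof}

\subsection{Completion of the Proof}
Suppose that a $K$-accurate closure has dimension $n<M$. Put $\beta=6K$ and $\delta=\beta^{-3M-1}/4$. Take the input of Lemma~\ref{le:write}, and let $p$ be its final state distribution. Number the good pairs $r=1,\dots,M$ in the time order of their intervals. For $\theta\in[-1,1]^M$, insert directly after the $r$th interval a pause, with all rates zero, of length
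\[
t_r=R\,\beta^{\theta_r-3r}.
\]
The number $R$ will be chosen last, and $O(1)$ denotes a quantity bounded independently of $R$ and $\theta$. The pauses do not change $p$ or the probabilities in Lemma~\ref{le:write}. Since $t_{r+1}\le t_r/6$,
\[
\sum_{r'\ge r}t_{r'}\le\tfrac65t_r,\qquad\sum_{r'}t_{r'}\le R,\qquad\delta R\le\tfrac14t_r .
\]

Let $r$ be the number of the pair $(i,s)$. At the end of the input, $F_i$ is the total length of the pauses after the last class-$i$ arrival, plus a nonnegative term of mean $O(1)$. Given $q=s$, with probability at least $1-\delta$ these are the pauses $r,\dots,M$. Hence
\[
\tfrac34p_st_r\le f_{i,s}\le\tfrac32p_st_r+O(1),\qquad\bar\Delta_i\le R+O(1).
\]
Append the input of Lemma~\ref{le:read} for $(i,s)$ with $\zeta=\delta p_s$. It does not depend on $R$ or $\theta$. The resulting mean AoI $y_r(\theta)$ of class $i$ satisfies
\begin{equation}\label{eq:y}
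\tfrac12p_st_r-O(1)\le y_r(\theta)\le\tfrac74p_st_r+O(1).
\end{equation}
For large $R$, it follows that for all $r$ and $\theta$,
\begin{equation}\label{eq:y2}
\tfrac15p_st_r\le y_r(\theta)\le4p_st_r .
\end{equation}

Let $x_\theta\in\R^n$ be the state of the closure just before the reading input. It is continuous in $\theta$. By the Borsuk--Ulam theorem, a continuous map from the boundary of $[-1,1]^M$ to $\R^n$ with $n<M$ takes the same value at some pair $\theta,-\theta$. So $x_\theta=x_{-\theta}$, and we may assume that $\theta_r=1$ for some $r$. After the $r$th reading input, the closure gives the same output in both cases. Accuracy then implies $y_r(\theta)/y_r(-\theta)\le K^2$. But \eqref{eq:y2} gives
\[
y_r(\theta)/y_r(-\theta)\ge\beta^2/20>K^2 ,
\]
a contradiction.

For the PAoI, follow the reading input by $\alpha_i\eta_i$. Choose the durations so that, from every state, $J=i$ at the end with probability at least $1/2$. Then switch on $\mu_i$. No class-$i$ packet is delivered during $\alpha_i\eta_i$, so at that instant
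\[
\tfrac12y_r(\theta)\le\hat\Delta_i\le2y_r(\theta)+O(1).
\]
By \eqref{eq:y}, the bounds \eqref{eq:y2} hold for $\hat\Delta_i$ when $R$ is large. The same contradiction follows.

\section{Proof of Corollary~\ref{co:pss}}\label{ap:pss}
Under $u^\circ$, the chain on $\mathcal Q$ is irreducible, and every $\bff$ or $\bg$ vector is sent to zero by some sequence of events. So \eqref{eq:ode}, restricted to $\sum_sp_s=1$, has an equilibrium that attracts compact sets uniformly. This equilibrium is the stationary moment vector $\xi(0)$.

Fix an input $w$ and a time $t>0$. For small $\rho>0$, the closed $\rho$-ball around $x(0)$ in $X$ is compact. So is its image after $w$ has run for time $t+1$. By (i), running $u^\circ$ for long enough returns this image to the ball. The same holds for the $\rho$-ball around $\xi(0)$ under \eqref{eq:ode}. Repeat these two phases periodically, with period $T$. Both systems then lie in their balls at all times $kT$.

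By continuity, $H_i$ and $\bar\Delta_i$ at time $kT+t$ differ from their values at time $t$ by amounts that tend to zero with $\rho$, uniformly in $k$. Also $\bar\Delta_i(t)>0$. Apply (ii) and let $\rho\to0$ to obtain \eqref{eq:acc} for $w$ at time $t$.

\section{Proof of Theorem~\ref{th:short}}\label{ap:short}
We make the queue compute a parity, using the maps $\alpha_k=a_k^2$ and $\sigma_k=d_k^2$ of Appendix~\ref{ap:approx}. Let $h=\lfloor N/2\rfloor-2$ and $\mathcal D=\{4,6,\dots,2h+2\}$. For $k\in\mathcal D$, write $k'=k+1$, which is less than $N$.

Consider a state $(3,B)$ with $\{k'\}\subseteq B\cap[k']\subseteq\{1,k,k'\}$, and let $z=|B\cap\{1,k\}|$. Let $w_k$ be the word of $14$ operations in the left column below, read from top to bottom. The table shows the state after each group. Buffers of classes greater than $k'$ are never touched and are omitted.
\begin{center}
\begin{tabular}{@{}llll@{}}
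\toprule
Operations & $z=0$ & $z=1$ & $z=2$\\ \midrule
$\sigma_3\alpha_1\sigma_k\sigma_1$ & $(k',\{1\})$ & $(k',\emptyset)$ & $(k,\{k'\})$\\
$\alpha_2\sigma_k\sigma_2$ & $(k',\{1,2\})$ & $(k',\{2\})$ & $(k',\emptyset)$\\
$\alpha_3\sigma_{k'}$ & $(1,\{2,3\})$ & $(2,\{3\})$ & $(3,\emptyset)$\\
$\alpha_1\sigma_1\sigma_2$ & $(3,\emptyset)$ & $(1,\{3\})$ & $(3,\{1\})$\\
$\alpha_1\sigma_1$ & $(3,\{1\})$ & $(3,\emptyset)$ & $(3,\{1\})$\\ \bottomrule
\end{tabular}
\end{center}
Thus $w_k$ empties buffers $k$ and $k'$, and leaves buffer $1$ occupied exactly when $z$ is even.

For $P,S\subseteq\mathcal D$, define a prefix and a suffix as follows.
\begin{itemize}
\item The prefix of $P$ begins with a pause of length $8K^2\ell$. It applies $\alpha_1\alpha_3\sigma_1$, which takes $0$ to $(3,\emptyset)$. It then applies $\alpha_{k'}$ for all $k\in\mathcal D$ and $\alpha_k$ for all $k\in P$.
\item The suffix of $S$ applies $\alpha_k$ for all $k\in S$, then $w_4w_6\cdots w_{2h+2}$, and then $\sigma_3\alpha_N\sigma_N$.
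\end{itemize}
Just before the last three operations, the state is $(3,\{1\})$ if $h+|P\cup S|$ is odd, and $(3,\emptyset)$ otherwise. In the odd case, class $1$ then blocks the server, and no class-$N$ packet is ever delivered. In the even case, a class-$N$ packet is generated and delivered during the last two operations.

Run each operation for time $\ell$. There are at most $17h+6\le9N$ operations, so the total length is at most $T_0=(9N+8K^2)\ell$. An operation acts as its limiting map if its event occurs at least twice. The probability that some operation fails to do so is at most $9N(1+\ell)e^{-\ell}$. With $\ell=C'\log(NK)$ for a large absolute constant $C'$, this is at most $\ell/T_0\le1/2$. Since $\Delta_N\le T_0$, the final mean age is at least $4K^2\ell$ in the odd case and at most $3\ell$ in the even case. The output of the closure is therefore at least $4K\ell$ or at most $3K\ell$, respectively.

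Subtract $\tfrac72K\ell$ from these outputs and arrange them in a $2^h\times2^h$ matrix indexed by $(P,S)$. For a linear closure and fixed $S$, the output is an affine function of the state at the end of the prefix. So the matrix has rank at most $n+1$. Its sign pattern is
\[
(-1)^{h+1+|P\cup S|}=(-1)^{h+1}(-1)^{|P|}(-1)^{|S|}(-1)^{|P\cap S|},
\]
which is a Hadamard matrix and has spectral norm $2^{h/2}$. Forster's theorem~\cite{forster} states that a real matrix with sign pattern $Z\in\{-1,1\}^{m\times m}$ has rank at least $m/\|Z\|_2$. Hence $n+1\ge2^{h/2}\ge2^{(N-5)/4}$.

\end{document}
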